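\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Nearest Possible Input: A Short Proof for\\
Online Metric Matching with Distributional Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{online metric matching} with \emph{distributional advice}.
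Canonne, Chen and Mestre showed that $N$ requests can be fractionally matched
at expected cost at most $\opt+\widetilde O(N)\cdot\eta+o(1)$, where $\eta$ is
the Wasserstein error of the advice. We prove this in a few lines from the same
advice-free black box, replacing their sampling, replication, convergence rates
and embeddings by one observation: if the advice is rounded to the nearest
possible input, then the rounding error is at most $\eta$, since the true input
was a candidate. The argument works in every metric space and does not involve
the dimension. It also applies to integral matching, where it removes an
additive term of $\widetilde O(N^{1/2})$ and so answers a question of the same
authors.
\end{abstract}

\section{Introduction}
An \emph{algorithm with predictions}~\cite{LV18} receives an untrusted hint
about its input. It should be nearly optimal when the hint is right, and its
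cost should grow in a controlled way with the error. Hints learned from data
often take the form of a probability distribution, and such
\emph{distributional advice} has been studied for ski rental, prophet
inequalities and binary search, among other problems~\cite{DKTVZ21,DILMNV24}.

Canonne, Chen and Mestre~\cite{CCM25} brought this kind of advice to
\emph{online metric matching}. In this problem $N$ servers sit in a metric
space, and $N$ requests must be assigned to them, each on arrival, at small
total distance. The advice is a distribution $\A$ on the space. Its error
$\eta$ is the Wasserstein distance from $\A$ to the empirical distribution of
the requests. The purpose of this paper is to give a simpler proof of their
main theorem.

\subsection{Our Results}
The theorem in question~\cite[Theorem~3.1]{CCM25} concerns the fractional
variant, in which a request may be split between servers. It provides an
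algorithm on $\R^d$ that is, in expectation, $(1+o(1))$-consistent and
\begin{equation}\label{eq:ccm}
  \left(1+\frac{\widetilde O\bigl(\min\{d^2,\log^2N\}\cdot N\bigr)\cdot\eta
  +o(1)}{\opt}\right)\text{-robust},
\end{equation}
where $\opt$ is the offline optimum. They extend it to general metrics with a
further polylogarithmic loss. The result is a black-box reduction to
advice-free matching, instantiated with the $O(\log^2N)$-competitive algorithm
of Bansal, Buchbinder, Gupta and Naor~\cite{BBGN14}. We prove the following
stronger form.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
In any metric space and for any $\varepsilon>0$, a $\beta$-competitive
advice-free algorithm yields an algorithm with distributional advice whose
expected cost is at most $\opt+2(\beta+1)N\eta+\varepsilon$, and is exactly
$\opt$ when the advice is perfect.
\end{theorem}

Taking $\beta=O(\log^2N)$ and $\varepsilon=1/N$ gives~\eqref{eq:ccm}, without
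the factor $\min\{d^2,\log^2N\}$.

For the integral variant, \cite[Theorem~4.1]{CCM25} uses a second algorithm,
which pays an additional $\widetilde O(N^{1/2})$, and the authors ask whether
this term can be avoided. Our reduction preserves integrality, so the same
proof shows that it can.

\begin{theorem}[Informal, see Theorem~\ref{thm:integral}]
Online integral metric matching in $\R^d$ has an algorithm with distributional
advice whose expected cost is at most $\opt+O(N\log^2N)\cdot\eta$, uniformly
in $d$.
\end{theorem}

\subsection{Our Techniques}
Suppose first that the advice is a list $D$ of $N$ points. One can then match
$D$ to the servers offline, match the requests to $D$ online with the black
box, and compose the two matchings. This scheme and its analysis by the
triangle inequality are due, independently, to Yang and Yu~\cite{YY26} and to
Canonne, Chen and Mestre~\cite{CCM25}. We use it unchanged and include its
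short proof.

The work lies in passing from a distribution to points. In~\cite{CCM25} the
resulting error is treated as a separate term, which has to be driven to zero.
To do so they draw $N^{d+1}$ samples, make $N^d$ copies of each server and
request, and average a matching of the enlarged instance into a fractional
matching of the original one. The error is bounded by the convergence theorem
of Fournier and Guillin~\cite{FG15}. Since that theorem is Euclidean and
degrades with $d$, high dimensions and general metrics need a tree embedding
followed by a Euclidean embedding.

Our observation is that this error need not be small. It only has to be at most
$\eta$, which we are paying for in any case. Let $D$ be the list of $N$
\emph{equally weighted} points closest to $\A$ in Wasserstein distance. The
unknown request list $R$ is also a list of $N$ equally weighted points, so
\[
  W_1(\A,D)\le W_1(\A,R)=\eta .
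\]
Advice that is hard to round is thus necessarily bad advice. This inequality
takes the place of every step in the previous paragraph.

\subsection{Other Related Work}
The closest precursor of our rounding step is the integral algorithm
of~\cite{CCM25}. It uses an optimal $N$-point quantizer of $\A$, with no
constraint on the weights. The authors note that this recovers $R$ from perfect
advice, but in general they bound its error by a worst-case convergence rate,
which is the source of their additive term. Quantization with equal weights is
known as \emph{optimal empirical} or \emph{uniform} quantization; see
\cite{Che18,Qua24} for its rates. The principle that projecting an estimate
onto a class containing the truth at most doubles its error is folklore. It
underlies minimum distance estimation~\cite{Wol57} and the usual conversion of
an improper distribution learner into a proper one. Our contribution is to
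apply it with the class of all possible request lists.

Without advice, the optimal deterministic ratio on general metrics is
$2N-1$~\cite{KP93,KMV94}, and the optimal randomized ratio lies between
$\Omega(\log N)$~\cite{MNP06} and $O(\log^2N)$~\cite{BBGN14}. Predictions of
the actions of an optimal solution, supplied along with each request, are
studied by Antoniadis et al.~\cite{ACEPS23} and by Ali~\cite{Ali26}.

\section{Preliminaries}
Throughout, $(X,\dist)$ is an arbitrary metric space, $N\ge2$, and
$[N]=\{1,\dots,N\}$. A \emph{list} is an element of $X^N$, so its points may
repeat.

\paragraph{The Metric Matching Problem.}
For lists $P=(p_i)$ and $Q=(q_j)$, let
\[
  \opt(P,Q)=\min_{\pi}\sum_{i=1}^N\dist(p_i,q_{\pi(i)}),
\]
where $\pi$ ranges over the permutations of $[N]$. This quantity is symmetric,
and composing permutations shows that it obeys the triangle inequality. A
\emph{fractional matching} is a doubly stochastic matrix $(x_{ij})$, with cost
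$\sum_{i,j}x_{ij}\dist(p_i,q_j)$. It is \emph{integral} if it is a permutation
matrix. By the Birkhoff--von Neumann theorem, a doubly stochastic matrix is a
convex combination of permutation matrices, so every fractional matching costs
at least $\opt(P,Q)$.

In the online problem the servers $S=(s_j)$ are known and the requests
$R=(r_i)$ arrive in order. Row $i$ of the matching must be fixed when $r_i$
arrives. We abbreviate $\opt=\opt(R,S)$. An algorithm is
\emph{$\beta$-competitive} if its expected cost is at most $\beta\cdot\opt$ for
every fixed pair of lists $S,R$. Our reduction accepts any such algorithm. To
obtain an explicit coefficient we use the same one as~\cite{CCM25}.

\begin{theorem}[Bansal, Buchbinder, Gupta and Naor~\cite{BBGN14}]
\label{thm:bbgn}
There is an absolute constant $C$ such that, on every metric space, online
integral matching with $N$ servers has a $(C\log^2N)$-competitive randomized
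algorithm.\footnote{Allowing infinite spaces and coinciding servers affects
only $C$. Moving each request to a nearest server location turns a ratio $c$
into at most $2c+1$. If there are at least two locations, let $\rho$ be their
least distance, place the copies of each location at mutual distance $\rho/N$,
and send successive requests there to its copies cyclically. A zero optimum
stays zero, and a positive optimum, being at least $\rho$, at most doubles.}
\end{theorem}

\paragraph{Consistency and Robustness.}
Following~\cite{CCM25}, an algorithm with advice is \emph{$c$-consistent} if
its expected cost is at most $c\cdot\opt$ whenever the error $\eta$ is zero. It
is \emph{$(1+g(\eta)/\opt)$-robust} if its expected cost is always at most
$\opt+g(\eta)$.

\paragraph{Wasserstein Distance.}
Let $\A$ be a Borel probability distribution on $X$. The $1$-Wasserstein
distance between $\A$ and the empirical distribution of a list $P$ is
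\[
  W_1(\A,P)=\inf\,\E[\dist(Z,p_I)],
\]
where the infimum is over all couplings of a point $Z\sim\A$ with a uniform
index $I\in[N]$. We need only the following case of the standard triangle
inequality for $W_1$.

\begin{lemma}\label{lem:triangle}
For all lists $P$ and $Q$, we have
$\opt(P,Q)\le N\bigl(W_1(\A,P)+W_1(\A,Q)\bigr)$.
\end{lemma}
\begin{proof}
Take any two couplings $(Z,I)$ and $(Z,J)$ of $\A$ with a uniform index.
Realize them together by drawing $Z$, and then drawing $I$ and $J$
independently from their conditional laws given $Z$. Both indices are uniform,
so $x_{ij}=N\Pr[I=i,J=j]$ is a fractional matching. Hence
\[
  \opt(P,Q)\le N\,\E[\dist(p_I,q_J)]
  \le N\bigl(\E[\dist(Z,p_I)]+\E[\dist(Z,q_J)]\bigr).
\]
Now take the infimum over the two couplings.
\end{proof}

\section{Online Fractional Metric Matching}
\subsection{Notion of Advice}
Before the first request, the algorithm is given the servers $S$ and a
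distribution $\A$. The error $\eta=W_1(\A,R)$ is not revealed to it. We may
assume that $\A$ has a finite first moment, since otherwise $\eta=\infty$ and
there is nothing to prove. Call a list \emph{nearest} to $\A$ if it minimizes
$W_1(\A,\cdot)$ over $X^N$.

\subsection{Algorithm for Fractional Matching}
\begin{theorem}\label{thm:main}
Let $\B$ be a $\beta$-competitive advice-free algorithm, fractional or
integral, for $N$ servers in $X$, and let $\varepsilon>0$. There is an online
algorithm $\alg$ such that, for all $S$, $\A$ and $R$,
\begin{equation}\label{eq:main}
  \E[\cost(\alg)]\le\opt+2(\beta+1)N\eta+\varepsilon .
\end{equation}
The term $\varepsilon$ can be omitted whenever $\A$ has a nearest list. If
$\B$ is integral, or deterministic, then so is $\alg$.

In particular, on every metric space there is an algorithm for online
fractional matching that is $1$-consistent and
$\bigl(1+\frac{O(N\log^2N)\cdot\eta+1/N}{\opt}\bigr)$-robust.
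\end{theorem}

Set $\delta=0$ if $\A$ has a nearest list, and
$\delta=\varepsilon/((\beta+1)N)$ otherwise. The algorithm has three steps, of
which the first two are offline.
\begin{enumerate}
  \item Choose a list $D=(p_1,\dots,p_N)$ with
        $W_1(\A,D)\le\inf_{P\in X^N}W_1(\A,P)+\delta$.
  \item Reorder $D$ so that $\sum_j\dist(p_j,s_j)=\opt(D,S)$.
  \item Run $\B$ on the requests, with $D$ as its servers. When $\B$ assigns
        weight $x_{ij}$ from $r_i$ to $p_j$, assign the same weight from $r_i$
        to $s_j$.
\end{enumerate}

\subsection{Analysis of the Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm outputs the same matrix as $\B$ and uses no randomness of its
own. It is therefore a valid online algorithm, and it is integral or
deterministic if $\B$ is. By the triangle inequality, and because each column
of $(x_{ij})$ sums to one,
\begin{align}
  \E[\cost(\alg)]
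  &\le\E\Bigl[\sum_{i,j}x_{ij}\dist(r_i,p_j)\Bigr]+\sum_j\dist(p_j,s_j)
  \notag\\
  &\le\beta\cdot\opt(R,D)+\opt(D,S)\notag\\
  &\le(\beta+1)\cdot\opt(R,D)+\opt(R,S).\label{eq:route}
\end{align}
Since $R$ is one of the lists in the infimum of Step~1, we have
$W_1(\A,D)\le\eta+\delta$. Lemma~\ref{lem:triangle} then gives
\[
  \opt(R,D)\le N(2\eta+\delta).
\]
Substituting into~\eqref{eq:route} proves~\eqref{eq:main}, as the additive term
$(\beta+1)N\delta$ is $0$ if $\A$ has a nearest list and $\varepsilon$
otherwise.

If $\eta=0$ then $R$ is itself a nearest list, so the algorithm is
$1$-consistent. The stated robustness follows by taking $\B$ from
Theorem~\ref{thm:bbgn} and $\varepsilon=1/N$.
\end{proof}

This completes the proof of the main theorem of~\cite{CCM25}, including its
extension to general metrics.

\begin{remark}[Adaptive adversaries]
In the fractional variant, a randomized $\B$ can be replaced by the algorithm
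that outputs the expected weights $\E[x_{ij}]$. Row $i$ depends only on the
servers and on $r_1,\dots,r_i$, the matrix is doubly stochastic, and its cost
is the expected cost of $\B$. This algorithm is deterministic, so
\eqref{eq:main} then holds with certainty for every $R$, even one chosen
adaptively.
\end{remark}

\begin{remark}[The coefficient of $\eta$]
If $\A$ is the empirical distribution of $S$, then $N\eta\le\opt$. Any
guarantee of the form $\opt+cN\eta$ therefore gives a $(1+c)$-competitive
advice-free algorithm. So if $\beta$ is the best advice-free ratio for the
variant at hand, the factor $2(\beta+1)$ cannot be lowered below $\beta-1$.
\end{remark}

\section{Online Integral Metric Matching}
No second algorithm is needed for the integral variant.

\begin{theorem}\label{thm:integral}
On every metric space and for every $\varepsilon>0$, there is a randomized
algorithm for online integral matching whose expected cost on every fixed
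request sequence is at most $\opt+O(N\log^2N)\cdot\eta+\varepsilon$, with an
absolute implied constant. On $\R^d$, the term $\varepsilon$ can be omitted.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the integral algorithm of
Theorem~\ref{thm:bbgn}. It remains to check that nearest lists exist in $\R^d$.
With $Z\sim\A$, the definition of $W_1$ gives
\[
  |W_1(\A,P)-W_1(\A,Q)|\le\frac1N\sum_i\|p_i-q_i\|
  \quad\text{and}\quad
  W_1(\A,P)\ge\frac1N\sum_i\|p_i\|-\E\|Z\| .
\]
Thus $W_1(\A,\cdot)$ is continuous on $(\R^d)^N$ and has bounded sublevel sets,
so it attains its minimum.
\end{proof}

\begin{remark}
By~\cite[Theorem~A.1]{CCM25}, every $1$-consistent algorithm has ratio
$\Omega(2^N)$ on some input with wrong advice, and this is given there as the
reason for the $o(1)$ term in~\eqref{eq:ccm}. That lower bound is compatible
with ours having no additive term. In its instance $\opt=1/2$, and the
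predicted and true requests differ by moving one point a distance $2^{N-1}-1$.
So $N\eta/\opt=2^N-2$ is already exponential.
\end{remark}

\section{Conclusion and Future Directions}
For online metric matching, a distributional prediction can be replaced by a
predicted list of requests at the price of doubling its error, up to an
arbitrarily small slack. Both upper bounds of~\cite{CCM25} follow from this
fact. We end with one question.

\paragraph{Computing the Rounding.}
Like the theorem it reproves, Theorem~\ref{thm:main} makes no claim about
running time. Step~1 uses the distribution $\A$ itself, as the model permits and
as the quantizer of~\cite{CCM25} does, whereas their fractional algorithm needs
only samples. The step is an $N$-median problem with clusters of equal mass. By
\eqref{eq:route} and Lemma~\ref{lem:triangle}, a $\gamma$-approximate solution
gives expected cost at most $\opt+(1+\gamma)(\beta+1)N\eta$.
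Appendix~\ref{app:rounding} achieves $\gamma=O(\log m)$ in polynomial time for
advice supported on $m$ points. Can a constant be achieved?

\begin{thebibliography}{DILMNV24}
\small
\bibitem[ACEPS23]{ACEPS23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak and B.~Simon.
Online metric algorithms with untrusted predictions.
\emph{ACM Trans. Algorithms} 19(2), 2023.

\bibitem[Ali26]{Ali26}
Z.~Ali. The price of near-perfect consistency in online metric matching with
predictions. arXiv:2608.08653, 2026.

\bibitem[BBGN14]{BBGN14}
N.~Bansal, N.~Buchbinder, A.~Gupta and J.~Naor.
A randomized $O(\log^2k)$-competitive algorithm for metric bipartite matching.
\emph{Algorithmica} 68(2):390--403, 2014.

\bibitem[CCM25]{CCM25}
C.~L. Canonne, K.~Chen and J.~Mestre.
With a little help from my friends: Exploiting probability distribution advice
in algorithm design. arXiv preprint, 2025.

\bibitem[Che18]{Che18}
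J.~Chevallier. Uniform decomposition of probability measures: quantization,
classification, rate of convergence. arXiv:1801.02871, 2018.

\bibitem[DILMNV24]{DILMNV24}
M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast and S.~Vassilvitskii.
Binary search with distributional predictions. In \emph{NeurIPS}, 2024.

\bibitem[DKTVZ21]{DKTVZ21}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, A.~Vakilian and N.~Zarifis.
Learning online algorithms with distributional advice. In \emph{ICML}, 2021.

\bibitem[FG15]{FG15}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance
of the empirical measure. \emph{Probab. Theory Related Fields} 162:707--738,
2015.

\bibitem[FRT03]{FRT03}
J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating
arbitrary metrics by tree metrics. In \emph{STOC}, pages 448--455, 2003.

\bibitem[KMV94]{KMV94}
S.~Khuller, S.~G. Mitchell and V.~V. Vazirani. On-line algorithms for weighted
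bipartite matching and stable marriages.
\emph{Theoret. Comput. Sci.} 127(2):255--267, 1994.

\bibitem[KP93]{KP93}
B.~Kalyanasundaram and K.~Pruhs. Online weighted matching.
\emph{J. Algorithms} 14(3):478--488, 1993.

\bibitem[LV18]{LV18}
T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned
advice. In \emph{ICML}, 2018.

\bibitem[Mad49]{Mad49}
W.~G. Madow. On the theory of systematic sampling, II.
\emph{Ann. Math. Statist.} 20(3):333--354, 1949.

\bibitem[MNP06]{MNP06}
A.~Meyerson, A.~Nanavati and L.~Poplawski. Randomized online algorithms for
minimum metric bipartite matching. In \emph{SODA}, pages 954--959, 2006.

\bibitem[Qua24]{Qua24}
F.~Quattrocchi. Asymptotics for optimal empirical quantization of measures.
arXiv:2408.12924, 2024.

\bibitem[Wol57]{Wol57}
J.~Wolfowitz. The minimum distance method.
\emph{Ann. Math. Statist.} 28(1):75--88, 1957.

\bibitem[YY26]{YY26}
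M.~Yang and S.~H. Yu. Online metric matching: Beyond the worst case.
\emph{Operations Research} 74(1):130--140, 2026. arXiv:2407.14785.
\end{thebibliography}

\appendix
\section{Polynomial-Time Rounding for Finitely Supported Advice}
\label{app:rounding}
None of the proofs above depends on this appendix. It combines two standard
tools, tree embeddings~\cite{FRT03} and systematic sampling~\cite{Mad49}.

\begin{proposition}
Suppose that $\A$ is supported on a set $Y$ of $m\ge2$ points, with the
probabilities and distances given explicitly. In time polynomial in $N$ and the
input size, one can draw a list $D$ such that
$\E[W_1(\A,D)]\le O(\log m)\cdot W_1(\A,R)$ for every fixed $R\in X^N$. Using
this list in Step~1 gives expected cost at most
$\opt+O(\beta N\log m)\cdot\eta$.
\end{proposition}
\begin{proof}
By~\cite{FRT03}, one can draw in polynomial time a rooted tree $T$, with leaf
set $Y$ and edge lengths $\ell_e$, such that $\dist(y,z)\le\dist_T(y,z)$ and
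$\E[\dist_T(y,z)]\le O(\log m)\cdot\dist(y,z)$ for all $y,z\in Y$. Partition
$[0,N)$ into consecutive half-open intervals of lengths $N\A(y)$, taking the
leaves $y$ in depth-first order. Draw $u$ uniformly from $[0,1)$, and let $D$
list the leaves whose intervals contain $u,u+1,\dots,u+N-1$.

For the analysis, obtain $R'\in Y^N$ by moving each $r_i$ to a closest point
$r_i'\in Y$. For $z\in Y$ we have $\dist(z,r_i')\le2\dist(z,r_i)$, and so
$W_1(\A,R')\le2W_1(\A,R)$.

Fix $T$. For an edge $e$, let $a_e$ be $N$ times the mass of $\A$ below $e$,
and for $P\in Y^N$ let $P_e$ be the number of points of $P$ below $e$. An
optimal transport on a tree moves exactly the imbalance across each edge, so
the Wasserstein distance in $T$ satisfies
\[
  N\cdot W_1^T(\A,P)=\sum_e\ell_e\,|a_e-P_e| .
\]
The leaves below $e$ occupy a single interval of length $a_e$. Hence, writing
$f$ for the fractional part of $a_e$, the count $D_e$ equals
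$\lfloor a_e\rfloor+1$ with probability $f$ and $\lfloor a_e\rfloor$ otherwise.
Since $R'_e$ is an integer,
\[
  \E_u|a_e-D_e|=2f(1-f)\le2\min\{f,1-f\}\le2\,|a_e-R'_e| .
\]
Summing over the edges and averaging over $T$,
\[
  \E[W_1(\A,D)]\le\E[W_1^T(\A,D)]\le2\,\E[W_1^T(\A,R')]
  \le O(\log m)\cdot W_1(\A,R'),
\]
where the last step evaluates in $T$ a coupling that is optimal for $\dist$.
This proves the first claim. For the second, apply~\eqref{eq:route} and
Lemma~\ref{lem:triangle} conditionally on $D$, and take expectations.
\end{proof}

\end{document}
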